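# The Storage Complexity of Learning from Sufficient Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matrix-parametrized model, each data sample contributes a rank-one update to a $J\times D$ parameter matrix. The update is described by two vectors, called sufficient factors. Sending the factors makes each message linear in $J+D$, but every worker still stores $JD$ numbers. We determine how much of this storage is needed. Suppose that the losses are convex and Lipschitz, and that some minimizer has rank at most $r$ and Frobenius norm at most one. Up to logarithmic factors and an additive $J$, reaching error $\epsilon$ from polynomially many sufficient factors takes

$$M^\star=\min\Big\{JD,\ \ \frac{J}{\epsilon^2},\ \ \frac{J\sqrt r}{\epsilon}+\frac{r}{\epsilon^2}\Big\}$$

bits of memory. The upper bound always holds. The lower bound holds for every $r$ when $D\le 2J$, and for every shape of matrix once $r$ exceeds a polylogarithm. In particular, training a $d\times d$ model to error $1/d$ with $d^{2-\delta}$ bits requires $\exp(d^{\Omega(\delta)})$ sufficient factors, even if the optimal matrix has rank one. The proof embeds a graph pebbling game in a sum of convex losses while keeping the optimum of low rank.

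## 1 Introduction

Many machine learning models predict by multiplying a feature vector $a\in\mathbb R^D$ by a parameter matrix $W\in\mathbb R^{J\times D}$. Multiclass logistic regression and distance metric learning are examples. Xie et al. [1] call these *matrix-parametrized models*, and build a distributed system on the fact that the gradient on one sample is an outer product $ua^\top$. Their workers exchange the two *sufficient factors* (SFs) $u$ and $a$, which shortens a message from $JD$ numbers to $J+D$.

Storage does not improve. Each worker keeps all of $W$, which has billions of entries in their experiments. Xie et al. end by suggesting that the model itself be kept as a list of SFs, and leave open what this can save. Such a list gains a pair at every step of stochastic gradient descent (SGD), so it has length $1/\epsilon^2$ when the error reaches $\epsilon$. On the other hand, an optimal matrix of rank $r$ is described by only $r$ pairs, and one may hope to train in about that much space. The same hope lies behind factored methods [2], storage-optimal convex solvers [3] and low-rank training of large models [4, 5].

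In this paper, we find the storage that is necessary and sufficient. For $D\le J$, the answer is the space taken by

$$\min\{D,\ 1/\epsilon^2,\ \sqrt r/\epsilon\}$$

pairs of factors, up to logarithms. The last term is the geometric mean of the rank of the solution and the number of SGD steps. It is attained by shrinking singular values after each update, with no increase in the order of the number of steps. For $D>J$, a second algorithm attains $M^\star$.

Our main result is the matching lower bound. It applies to every randomized algorithm and every way of encoding the model. It shows that using polynomially less memory than $M^\star$ raises the number of SF computations from polynomial to stretched exponential. This is so even when the solution itself fits in memory many times over.

The difficulty in proving this is that no single loss can be hard. Each is a function of only $J$ variables, the algorithm can query it in isolation, and it has enough memory to minimize it. The hardness must therefore come from the way the losses interact. We arrange them as the edges of a layered expander, so that querying one edge usefully requires holding information obtained from many earlier edges.

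## 2 Sufficient Factor Oracle for Matrix-Parametrized Models

We consider the problem of [1] without a regularizer:

$$\textbf{(P)}\qquad \min_{W\in\mathbb R^{J\times D}}\ F(W)=\frac1N\sum_{i=1}^N f_i(Wa_i).$$

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and trace norms. Column $j$ of $W$ is $W_j$. Throughout, $1\le r\le\min\{J,D\}$ and $0<\epsilon\le1/2$.

**Assumption 1.** (1) Each $f_i:\mathbb R^J\to\mathbb R$ is convex and 1-Lipschitz. (2) Each $|a_i|\le1$. (3) $F$ has a global minimizer $W^\star$ with $\|W^\star\|_F\le1$ and $\operatorname{rank}W^\star\le r$.

**Oracle:** A query is a pair $(i,z)$ with $z\in\mathbb R^J$. The answer is $f_i(z)$ and the subgradient $u\in\partial f_i(z)$ of least norm. If $z=Wa_i$, then $(u,a_i)$ is the SF pair of sample $i$ at $W$. We do not require $z$ to have this form.

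**Algorithms:** An algorithm has a state of $M$ bits and makes $T$ queries. It may read the features, the step number and an infinite random string free of charge. Each query is a measurable function of the state and these free data. The next state may depend on the answer as well. Computation within a step is unrestricted. The algorithm *has accuracy $\epsilon$* if its output satisfies $\mathbb E F(\widehat W)-F(W^\star)\le\epsilon$ on every instance obeying Assumption 1.

**Output:** Our algorithms compute $\widehat W$ from their final state. In the lower bound, $\widehat W$ may depend on the entire sequence of queries and answers. The bound is thus about working memory and does not come from the size of the output.

**Scope:** The state may hold a dense matrix, a list of SFs, low-rank adapters, sketches or dual variables. For a cluster, $M$ is the total over all machines, disks and messages in transit. A proximal step on $f_i$, as used in dual coordinate ascent, can be computed to inverse polynomial precision with polynomially many queries and $\tilde O(J)$ extra bits. Methods using such steps are therefore covered too.

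## 3 Sufficient Factor Shrinkage

For a matrix $Y$, let $\mathcal S_k(Y)$ be obtained by replacing each singular value $\sigma_j$ with $(\sigma_j-\sigma_{k+1})_+$. The result has rank at most $k$. This is the reduction step of Frequent Directions [6], which we apply to the parameter matrix itself. Put

$$\rho=\sqrt r/\epsilon .$$

**One pass:** Start at $W=0$. At each step draw a random sample, obtain its SF pair $(u,a)$ at $W$, and set

$$W\leftarrow\mathcal S_k(W-\eta\,ua^\top),\qquad k=\lceil3\rho\rceil. \tag{1}$$

Keep $W$ in factored form, and output a uniformly random iterate. The update needs only the SF pair, so under synchronous execution it can replace the local update of [1] without changing any message.

**Wide matrices:** When $D$ is much larger than $J$, the right factors dominate the storage. We then work in an eigenbasis of $\frac1N\sum_i a_ia_i^\top$, ordered by decreasing eigenvalue, and divide the columns of $W$ into dyadic blocks. The gradient is small on late blocks, so a block of $d$ columns needs rank only about $\rho^2/d$. Each step computes a low-rank approximation of a minibatch gradient on every block, and applies shrinkage block by block. Appendix A gives the details.

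## 4 Cost Analysis and Theory

**Cost Analysis:** Table 1 compares ways of storing the model. Define

$$\nu=\min\Big\{D,\ \frac1{\epsilon^2},\ \rho+\frac{\rho^2}J\Big\},\qquad\text{so that } M^\star=J\nu .$$

| Representation | Memory | Queries |
|---|---|---|
| Full matrix | $JD$ | $1/\epsilon^2$ |
| All left factors, with sample indices | $J/\epsilon^2$ | $1/\epsilon^2$ |
| One-pass shrinkage | $(J+D)\rho$ | $1/\epsilon^2$ |
| Blockwise shrinkage | $J\rho+\rho^2$ | $\rho^2/\epsilon^2$ |
| Exhaustive search over rank $r$ | $(J+D)r$ | exponential |

*Table 1: Cost of accuracy $\epsilon$, up to logarithmic factors.*

**Theorem 1.** *Let $L=\log(2JD/\epsilon)$.*

- *Update (1) attains accuracy $\epsilon$ with $O(1/\epsilon^2)$ queries and $O\big((J+D)\min\{J,D,\rho,\epsilon^{-2}\}L\big)$ bits.*
- *There is an algorithm of accuracy $\epsilon$ with $O(r\epsilon^{-4}L^2)$ queries and $O(M^\star L^4)$ bits.*

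**Lower Bound:** Every representation in the table with a polynomial query count uses at least about $M^\star$ bits. Our main theorem shows that this is unavoidable.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that an algorithm with $M$ bits and $T\ge1$ queries has accuracy $\epsilon$, and let $\ell=\log_2(2T\nu)$. If $\nu\le2J$ or $r\ge C\ell^9$, then*

$$M+J\ \ge\ \frac{c\,M^\star}{\ell^{19}} .$$

*This remains true if the oracle returns the whole subdifferential, and if the algorithm need only succeed on instances with $N\le D$ samples and at most two nonzero entries per feature vector.*

Substituting parameters gives two special cases.

**Corollary 3.**

- *Let $J=D=d$, $r=1$, $\epsilon=1/d$ and $0<\delta\le1$. As $d\to\infty$, every algorithm of accuracy $\epsilon$ with $d^{2-\delta}$ bits makes $\exp(\Omega(d^{\delta/19}))$ queries.*
- *Let $r=\min\{J,D\}$, so that there is no rank promise. Then $M^\star=J\min\{D,\epsilon^{-2}\}$, and the lower bound applies whenever $J\ge C\ell^9$.*

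In the first case, SGD succeeds with $O(d^2)$ queries and the solution is described by $2d$ numbers. An efficient algorithm must nevertheless pass through states almost as large as the full matrix. In the second case, the better of the full matrix and the SF list proposed in [1] is optimal. This holds even when each loss has only polylogarithmically many variables.

Intuitively, each edge of a layered graph carries a random vector, called its label. A loss gives out the label of an edge only to a query that is correlated with that label or with many labels in the preceding layer. SGD keeps every label it receives in a column of $W$ and reaches the last layer quickly. An algorithm with less memory must keep recomputing labels, and its work doubles with each layer. The low-rank minimizer is revealed only at the last layer. It offers no shortcut, because its columns point in random directions that the algorithm's queries miss.

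## 5 Related Works and Discussion

Woodworth and Srebro [8] asked how memory affects the oracle complexity of convex optimization. Marsden et al. [9] proved the first superlinear memory bound. It was strengthened in [10, 11] and by Menart, Nikolov and Shamir [12], who show that $\tilde\Omega(n^2/\sqrt M)$ queries are needed in dimension $n$. These results concern memory above the dimension, where gradient descent is available and the loss in queries is polynomial at inverse polynomial accuracy. Yu and Blanchard [13] obtain exponential tradeoffs for feasibility problems at high accuracy. Theorem 2 concerns memory below the dimension, inverse polynomial accuracy, and separate access to each term of a finite sum.

In streaming learning, Raz [14] proved an exponential memory–sample tradeoff for parity. Steinhardt and Duchi [15] gave polynomial tradeoffs for sparse regression. Our algorithms may choose samples and revisit them at will.

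On the algorithmic side, low-rank stochastic iterates appear in [16, 17], with the guarantee of [17] requiring a spectral gap and a warm start. Rank reduction of accumulated outer products is used in [18], and Frequent Directions is used for preconditioning in [19]. Theorem 1 combines the accounting argument of [6] with the range finder of [7]. The solver of Yurtsever et al. [3] stores low-rank factors and a vector of measurements. For (P) that vector has $NJ$ entries, and Theorem 2 shows that storage beyond the factors cannot be avoided in general.

Several ideas in the lower bound are borrowed. The doubling argument follows pebbling tradeoffs [20, 21], and counting correct guesses follows random-oracle reductions to pebbling [22, 23]. Hiding affine pieces along random directions goes back to Nemirovski [24]. Limiting query norms by a wall term is in the spirit of [25], and hiding a long random vector in a norm is in the spirit of [26]. The new ingredients are convex losses that release information in one direction along a graph, and a way to satisfy all of them with a low-rank matrix.

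Some questions remain. We have not optimized the exponent 19, and we do not treat smooth losses. When $\nu>2J$ and $r<C\ell^9$, Theorem 2 does not apply. Finally, our losses are black boxes. For explicit losses computable in polynomial time, a bound of this kind would separate polynomial time from logarithmic space.

## Appendix A: Proof of Theorem 1

**Lemma 4.** *Let $G_1,\dots,G_T$ be arbitrary matrices, $X_1=0$, and $X_{t+1}=\mathcal S_k(X_t-\eta G_t)$. For every $U$,*

$$\sum_t\langle G_t,X_t-U\rangle\le\frac{\|U\|_F^2}{2\eta}+\frac\eta2\sum_t\|G_t\|_F^2+\frac{\|U\|_*}{k}\sum_t\|G_t\|_* .$$

*The last term can be omitted if the matrices have at most $k$ columns.*

*Proof.* Put $Y_t=X_t-\eta G_t$, $Z_t=Y_t-X_{t+1}$ and $\delta_t=\sigma_{k+1}(Y_t)$. Then $\|Z_t\|_{\rm op}\le\delta_t$ and $\langle Z_t,X_{t+1}\rangle\ge0$, so

$$\|X_{t+1}-U\|_F^2\le\|Y_t-U\|_F^2+2\delta_t\|U\|_* .$$

Also $\|X_{t+1}\|_*\le\|X_t\|_*+\eta\|G_t\|_*-k\delta_t$, which gives $\sum_t\delta_t\le\frac\eta k\sum_t\|G_t\|_*$. Expand $\|Y_t-U\|_F^2$ and sum over $t$. With at most $k$ columns, every $\delta_t$ is zero. ∎

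**Precision.** We store iterates as products of two rounded factors, which does not increase the rank. Replacing $X_t$ by a rounded $\tilde X_t$ amounts to replacing $G_t$ by $G_t+(X_t-\tilde X_t)/\eta$, and Lemma 4 allows arbitrary $G_t$. All stored quantities below are polynomially bounded. Hence $O(L)$ bits per number make the total rounding contribution at most $\epsilon/3$, and we omit it from the estimates.

**First claim.** Take $T=\lceil9/\epsilon^2\rceil$ and $\eta=T^{-1/2}$. The matrix $G_t=ua^\top$ is an unbiased subgradient with $\|G_t\|_F=\|G_t\|_*\le1$. Also $\|W^\star\|_*\le\sqrt r$. By Lemma 4, a random iterate has expected error at most $T^{-1/2}+\sqrt r/k\le2\epsilon/3$. Every iterate has rank at most $\min\{J,D,k,T\}$.

For the second claim we need the range finder of [7]. We repeat its short analysis in order to allow rounding.

**Lemma 5.** *Let $G\in\mathbb R^{J\times d}$ and $2\le k\le d$. Let $\Gamma\in\mathbb R^{d\times(2k+1)}$ be standard Gaussian, and suppose that $\|Y-G\Gamma\|_{\rm op}\le\xi$. If the orthogonal projector $P$ satisfies $PY=Y$, then*

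$$\mathbb E\|(I-P)G\|_{\rm op}=O\big((\|G\|_F+\xi)/\sqrt k\big).$$

*Proof.* Let $Q_1$ hold the top $k$ right singular vectors of $G$, and let $Q_2$ complete them to an orthonormal basis. Put $\Gamma_i=Q_i^\top\Gamma$ and $Z=\Gamma_1^\dagger Q_1^\top$. Since $G\Gamma Z=GQ_1Q_1^\top+GQ_2\Gamma_2Z$,

$$\|(I-P)G\|_{\rm op}\le\|G-YZ\|_{\rm op}\le\sigma_{k+1}(G)+\big(\|GQ_2\Gamma_2\|_{\rm op}+\xi\big)\|\Gamma_1^\dagger\|_{\rm op}.$$

Here $\sigma_{k+1}(G)\le\|G\|_F/\sqrt k$, and $\Gamma_1,\Gamma_2$ are independent. By [7, Propositions 10.1 and 10.2], we have $\mathbb E\|GQ_2\Gamma_2\|_{\rm op}\le\sqrt{2k+1}\,\sigma_{k+1}(G)+\|G\|_F$ and $\mathbb E\|\Gamma_1^\dagger\|_{\rm op}=O(k^{-1/2})$. ∎

**Second claim.** Plain SGD can store the whole matrix. It can instead store its $O(\epsilon^{-2})$ left factors and recover the sample indices from the random string. This covers the first two terms of $M^\star$. It remains to attain $O((J\rho+\rho^2)L^4)$ bits.

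Let $q\ge4$ be the least power of two with $q/\log_2q\ge C_0\rho$, for a large constant $C_0$. Then $q=O(\rho\log\rho)$. Pad the features with zeros if $D<q^2$, and use the ordered eigenbasis of $\frac1N\sum_i a_ia_i^\top$. Its $j$-th eigenvalue is at most $1/j$. A subgradient $G=\frac1N\sum_i u_ia_i^\top$ with all $|u_i|\le1$ therefore satisfies

$$\|G_{>d}\|_F^2\le1/d, \tag{2}$$

where $G_{>d}$ consists of the columns after the $d$-th.

Block $0$ consists of the first $q$ columns. For $1\le b\le\log_2q$, block $b$ consists of the columns in $(d_b,2d_b]$, where $d_b=2^{b-1}q$. Its rank budget is $k_b=q^2/d_b\in[2,d_b]$. Columns after the $q^2$-th stay zero. Below, a superscript $b$ denotes a block.

At each of $T_0=\lceil16/\epsilon^2\rceil$ iterations, draw $q^2$ independent sample indices from the random string. Let $\bar G$ be their average subgradient at the current $W$. Make two passes over these samples.

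1. Accumulate $\bar G^0$ and, for each $b\ge1$, the product $Y^b=\bar G^b\Gamma^b$, with a fresh Gaussian $\Gamma^b$ as in Lemma 5.
2. Let $P^b$ project onto the span of the columns of $Y^b$ and $W^b$. This span has dimension at most $4k_b$. Accumulate $\hat G^b=P^b\bar G^b$ in an orthonormal basis of the span.

Then set $W^0\leftarrow W^0-\eta\bar G^0$ and $W^b\leftarrow\mathcal S_{k_b}(W^b-\eta\hat G^b)$, with $\eta=T_0^{-1/2}$. Output a random iterate. To keep stored numbers bounded, output $0$ if any Gaussian entry exceeds $Jq$ in absolute value. This adds $O(1/q)$ to the expected error, since $F(0)-F(W^\star)\le1$.

The minibatch has variance at most $1/q^2$, so (2) gives $\mathbb E\|\bar G^b\|_F^2\le2/d_b$. By Lemma 5 and the bound on the rank of $P^b$,

$$\mathbb E\|\bar G^b-\hat G^b\|_{\rm op}=O(1/q),\qquad \mathbb E\|\hat G^b\|_*/k_b=O(1/q).$$

Moreover $\langle\bar G^b-\hat G^b,W^b\rangle=0$, and each block of $W^\star$ has trace norm at most $\sqrt r$. Replacing $\bar G^b$ by $\hat G^b$ thus costs $O(\sqrt r/q)$ per block and iteration. By (2), the omitted columns cost at most $1/q$.

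Now sum Lemma 4 over the blocks, using $\|\bar G^0\|_F^2+\sum_b\|\hat G^b\|_F^2\le1$. The expected error is at most

$$T_0^{-1/2}+O(\sqrt r\log q/q)\le2\epsilon/3 .$$

The algorithm makes $2q^2T_0$ queries. It stores $O\big(Jq+\sum_b(J+d_b)k_b\big)=O(Jq+q^2\log q)$ numbers. ∎

## Appendix B: Proof of Theorem 2

Round $\ell$ up to an integer that exceeds a sufficiently large absolute constant. This changes only $c$ and $C$, and it gives $T\nu\le2^{\ell-1}$. Replace $M$ by $M+J$, and suppose for a contradiction that

$$J\le M<cJ\nu/\ell^{19}.$$

We distinguish **Case I**, $\nu\le2J$, from **Case II**, $\nu>2J$ and $r\ge C\ell^9$. In both cases $J\ge2^{33}\ell^8$, provided that $c$ is small and $C$ is large. Set

$$\theta=\frac1{4\ell},\qquad \Delta=2^{16}\ell^4,\qquad \tau=4\sqrt{\Delta\ell},\qquad R=2\tau,$$

$$\alpha=\frac{J}{2^{32}\ell^7},\qquad B=\Big\lceil\frac{2M}\alpha\Big\rceil,\qquad w=B\Delta,\qquad n=(\ell+1)w .$$

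Then $\alpha\ge2\ell$, and for small $c$,

$$n\le2^{51}c\,\nu/\ell^7,\qquad n\Delta\le\nu/32 . \tag{3}$$

We use the first $n$ columns of $W$ and rescale the instance at the end.

### B.1 The graph and its labels

The graph has layers $0,\dots,\ell$. Each layer has $w$ nodes $(t,x)$, with $x\in[w]$. We identify the $n$ nodes with columns. Each node $j$ has a set $\mathrm{In}(j)$ of $\Delta$ incoming edges. For $t\ge1$, the $d$-th edge into $(t,x)$ has tail $(t-1,\pi_d(x))$, where $\pi_1,\dots,\pi_\Delta$ are permutations of $[w]$. Edges into layer $0$ have no tail.

For $j=(t,x)$, put $\mathrm{top}(j)=(\ell,x)$ and $\lambda_j=\sqrt{1-2\theta t}$. Note that $\lambda_j^2\in[1/2,1]$.

**Lemma 6.** *The permutations can be chosen so that, for every $1\le b\le B$, any $\ell b$ edges entering a set of $b$ nodes in one layer $t\ge1$ have at least $2b$ distinct tails.*

*Proof.* Choose the permutations independently and uniformly. The probability of failure for a given $b$ is at most

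$$\binom wb\binom w{2b}\binom{b\Delta}{\ell b}\Big(\frac{2b}w\Big)^{\ell b}\le\Big[(3\Delta)^3\Big(\frac6\ell\Big)^\ell\Big(\frac bB\Big)^{\ell-3}\Big]^b\le4^{-b}.$$

The sum over $b$ is less than one. ∎

Fix such a graph. Give each edge $e$ an independent *label* $v_e\sim N(0,I_J/J)$, and put

$$\bar v_j=\frac1\Delta\sum_{e\in\mathrm{In}(j)}v_e .$$

Let $V$ be the $J\times n\Delta$ matrix of labels. Let $\mathcal N_j$ consist of the edges entering $j$, leaving $j$, entering a parent of $j$, or entering $\mathrm{top}(j)$. Then $|\mathcal N_j|\le2\Delta^2$. Let $V^{(j)}$ be the submatrix of $V$ indexed by $\mathcal N_j$.

We use the following standard fact [27].

> **(G)** If $p'\le p/16$, a $p\times p'$ standard Gaussian matrix has all its singular values in $[\sqrt p/2,2\sqrt p]$, except with probability $2\exp(-p/32)$.

In Case I, call the labels *regular* if all singular values of $V$ lie in $[1/2,2]$. In Case II, call them regular if this holds for every $V^{(j)}$. By (3) and (G), the labels are regular with probability at least $0.99$. Regular labels satisfy

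$$\Big|\sum_{e\in H}v_e\Big|\le2\sqrt{|H|}\qquad\text{for all }j\text{ and }H\subseteq\mathrm{In}(j). \tag{4}$$

### B.2 The low-rank minimizer

In Case I, put $m=\max\{\lceil n/r\rceil,2^{14}\ell\}$. In Case II, put $r'=\min\{r,\lfloor J/(2^{14}\ell)\rfloor\}$ and $m=J/r'$. In both cases, $\Lambda:=\sqrt{\Delta m}\ge32\tau$.

**Lemma 7.** *Given regular labels, there is a random $J\times n$ matrix $W^\star$ of rank at most $r$ with the following properties.*

1. *Almost surely, $\langle v_e,W^\star_j\rangle=\lambda_j^2$ for all $e\in\mathrm{In}(j)$, and $|\langle\bar v_{\mathrm{top}(j)},W_j^\star\rangle|\le1$.*
2. *Almost surely, for each edge $e$ from $p$ to $j$, the numbers $\langle\bar v_p,W_j^\star\rangle$ and $\langle v_e,W_p^\star\rangle$ have a common value $\chi_e$, and $|\chi_e|\le\lambda_p\lambda_j$.*
3. *With probability at least $0.99$, $\Lambda/16\le|W_j^\star|\le8\Lambda$ for all $j$.*
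4. *For every fixed unit vector $u$ and node $j$, $\Pr(|\langle u,W_j^\star\rangle|\ge\tau)\le4\exp(-2\ell)$.*

*Proof in Case I.* Since $m\le n$, we can partition the nodes into at most $r$ groups with sizes between $m$ and $2m$. Let $y_j=\pm\lambda_j$, with independent uniform signs.

For a group $g$, define $b_g\in\mathbb R^{n\Delta}$ to equal $y_j$ on $\mathrm{In}(j)$ for each $j\in g$, and zero elsewhere. Set

$$x_g=V(V^\top V)^{-1}b_g,\qquad W_j^\star=y_jx_g\quad(j\in g).$$

The rank is at most the number of groups. The identity $V^\top x_g=b_g$ gives properties 1 and 2. Indeed, $\chi_e=y_py_j$ if $p$ and $j$ share a group, and $\chi_e=0$ otherwise. Property 3 follows from $\Lambda^2/2\le|b_g|^2\le2\Lambda^2$ and regularity.

For property 4, let $h=(V^\top V)^{-1}V^\top u$, so that $|h|\le2$. Then

$$\langle u,x_g\rangle=\sum_{j\in g}y_j\sum_{e\in\mathrm{In}(j)}h_e .$$

This is a sum of random signs whose squared coefficients total at most $4\Delta$. Hoeffding's inequality gives the bound $2\exp(-\tau^2/(8\Delta))=2\exp(-2\ell)$.

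*Proof in Case II.* For large $C$ we have $32\Delta^2\le r'\le J/16$. Draw a standard Gaussian $X\in\mathbb R^{J\times r'}$. Let $b_j\in\mathbb R^{\mathcal N_j}$ equal $\lambda_j^2$ on $\mathrm{In}(j)$ and zero elsewhere. Set

$$A_j=(V^{(j)})^\top X,\qquad h_j=A_j^\dagger b_j,\qquad W_j^\star=Xh_j .$$

The rank is at most $r'$. Almost surely $(V^{(j)})^\top W_j^\star=b_j$, which gives properties 1 and 2 with $\chi_e=0$.

By (G) and regularity, the singular values of $A_j$ lie in $[\sqrt{r'}/4,4\sqrt{r'}]$, except with probability $2\exp(-r'/32)$. On that event,

$$\tfrac18\sqrt{\Delta/r'}\le|h_j|\le4\sqrt{\Delta/r'}\le\sqrt\Delta .$$

A union bound over $j$, together with (G) for $X$, gives property 3.

Let $P_j$ project onto the range of $V^{(j)}$. Then $|P_jW_j^\star|\le2|b_j|\le2\sqrt\Delta$. The vector $h_j$ depends only on $P_jX$, which is independent of $(I-P_j)X$. Given $P_jX$, the number $\langle u,(I-P_j)W_j^\star\rangle$ is therefore a centered Gaussian of variance at most $|h_j|^2$. Since $\tau-2\sqrt\Delta\ge2\sqrt{\Delta\ell}$, the probability in property 4 is at most $2\exp(-2\ell)+2\exp(-r'/32)\le4\exp(-2\ell)$. ∎

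### B.3 The losses

Define

$$\omega(z)=\max\{\langle u,z\rangle:\ |u|\le1,\ |\langle u,W_j^\star\rangle|\le\tau\text{ for all }j\}.$$

This function is a norm, with $\omega(z)\le|z|$ and $\omega(W_j^\star)\le\tau$. Every loss has the form

$$f_i(z)=\max\{0,\ 6(\omega(z)-R),\ g_i(z)\}.$$

Let $\kappa=1/(100\Lambda)$, and let $\mathbf e_j$ denote the $j$-th coordinate vector. There are three kinds of samples.

- **Source samples.** For each node $j$ in layer $0$, take $2\Delta$ copies of
$$a_i=\mathbf e_j,\qquad g_i(z)=1-\langle\bar v_j,z\rangle .$$

- **Link samples.** For each edge $e$ from $p$ to $j$, and each $\sigma=\pm1$, take
$$a_i=\mathbf e_p+\sigma\mathbf e_j,\qquad g_i(z)=(\langle\bar v_p,z\rangle-\theta)_+-\sigma\langle v_e,z\rangle-\theta .$$

- **Exit samples.** For each node $j$ and each $\sigma=\pm1$, let $p=\mathrm{top}(j)$, and take $\Delta$ copies of
$$a_i=\mathbf e_p+\tfrac\sigma4\mathbf e_j,\qquad g_i(z)=\langle\bar v_p,z-W^\star a_i\rangle+\kappa|z-W^\star a_i| .$$

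There are $N=4\Delta n\le D$ samples. The features are deterministic and have norm at most $2$. For regular labels, every $f_i$ is convex and 6-Lipschitz.

**Lemma 8.** *We have $F(W^\star)=0$, and for every $W$,*

$$F(W)\ge\frac{\kappa}{8(\ell+1)n}\sum_j|W_j-W_j^\star| .$$

*Proof.* For every sample, $\omega(W^\star a_i)\le2\tau=R$. The source and exit functions $g_i$ vanish at $W^\star a_i$. For a link, $g_i$ is the maximum of two affine functions. By Lemma 7, their values at $W^\star a_i$ are

$$(\lambda_p^2+\sigma\chi_e)-(\lambda_j^2+\sigma\chi_e)-2\theta=0$$

and

$$-\lambda_j^2-\sigma\chi_e-\theta\le-\lambda_j^2+\tfrac12(\lambda_p^2+\lambda_j^2)-\theta=0 .$$

Hence $F(W^\star)=0$.

Now put $E=W-W^\star$, and let $s_t$ be the sum of $\langle\bar v_j,E_j\rangle$ over the nodes of layer $t$. The source losses sum to at least $-2\Delta s_0$. The two link losses of an edge $e$ from $p$ to $j$ sum to at least

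$$\sum_{\sigma=\pm1}\big(\langle\bar v_p-\sigma v_e,\,W_p+\sigma W_j\rangle-2\theta\big)=2\langle\bar v_p,E_p\rangle-2\langle v_e,E_j\rangle ,$$

because the cross terms cancel. Each node outside the last layer has $\Delta$ outgoing edges, so the links into layer $t$ contribute at least $2\Delta(s_{t-1}-s_t)$. The total $\Sigma_1$ of the source and link losses thus satisfies $\Sigma_1\ge-2\Delta s_\ell$.

Since $|E_p+E_j/4|+|E_p-E_j/4|\ge|E_j|/2$, the total $\Sigma_2$ of the exit losses satisfies

$$\Sigma_2\ge2\Delta(\ell+1)s_\ell+\frac{\Delta\kappa}2\sum_j|E_j| .$$

All losses are nonnegative. Therefore

$$(\ell+1)NF(W)\ge(\ell+1)\Sigma_1+\Sigma_2\ge\frac{\Delta\kappa}2\sum_j|E_j| .\qquad∎$$

### B.4 A decoy oracle

We now define an oracle that depends on the labels but not on $W^\star$. The *edges of a sample* are $\mathrm{In}(j)$ for a source, $\mathrm{In}(p)\cup\{e\}$ for a link, and $\mathrm{In}(p)$ for an exit, in the notation of B.3. Consider a query $(i,z)$.

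- It **hits** an edge $e'$ of its sample if $|z|\le2R$ and $|\langle v_{e'},z\rangle|\ge\theta/2$.
- A link or exit query **opens** its node $p$ if it hits more than $\ell$ edges of $\mathrm{In}(p)$.
- It **exposes** all edges of its sample if it is a source query or opens its node. Otherwise it exposes only the edges that it hits.

Each query opens at most one node.

Let $\phi(z)=6(|z|-R)_+$. The *decoy oracle* returns the value and subdifferential at $z$ of $\max\{\phi,\psi\}$, where $\psi$ is chosen as follows.

- For a source query, or a link query that opens its node, $\psi=g_i$.
- For a link query that hits $e$ but does not open its node, $\psi=-\sigma\langle v_e,\cdot\rangle-\theta$.
- For every other query, $\psi=0$.

The decoy is defined for all labels, whether regular or not. Its answer is determined by the query, the set of hit edges, and the labels of the exposed edges.

Call a vector $z$ *blind* if $z=0$ or $|\langle z,W_j^\star\rangle|<\tau|z|$ for all $j$.

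**Lemma 9.** *Suppose that the labels are regular and that the bounds in Lemma 7(3) hold. If $z$ is blind and $(i,z)$ does not open a node in layer $\ell$, then the true and decoy oracles give the same answer.*

*Proof.* Blindness implies that $\max\{0,6(\omega-R)\}=\phi$ in a neighborhood of $z$. This settles source queries, and link queries that open their node. In the remaining cases no node is opened.

For an exit sample, $\langle\bar v_p,W^\star a_i\rangle\ge\frac12-\frac14$ and $|W^\star a_i|\le10\Lambda$. Hence

$$g_i(z)\le\langle\bar v_p,z\rangle+\kappa|z|-0.15 . \tag{5}$$

Suppose that $|z|>2R$. Nothing is hit, so $\psi=0$. By (4) and (5), both link and exit samples have $g_i(z)\le3|z|<\phi(z)$. Thus $f_i=\phi$ near $z$.

Suppose that $|z|\le2R$. At most $\ell$ edges of $\mathrm{In}(p)$ are hit, so (4) gives

$$\langle\bar v_p,z\rangle<\frac\theta2+\frac{2\sqrt\ell\cdot2R}{\Delta}=\theta .$$

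For a link, it follows that $g_i=-\sigma\langle v_e,\cdot\rangle-\theta$ near $z$. This is negative at $z$ unless $e$ is hit. For an exit, (5) and $2R\le\Lambda$ give $g_i(z)<\theta+0.01-0.15<0$. In each case, $f_i=\max\{\phi,\psi\}$ near $z$. ∎

### B.5 The last layer is never opened

Fix the algorithm's random string and run it against the decoy. In an interval $I$ of steps, a *guess* is a pair $(t,e)$ such that query $t\in I$ hits $e$ and no earlier query in $I$ exposed $e$.

**Lemma 10.** *With probability at least $0.99$ over the labels, the interval $[1,T]$ contains no guess, and every interval contains fewer than $B$ guesses.*

*Proof.* Fix a starting step and an $M$-bit state, and run the algorithm from there to step $T$. We claim that this run makes at least $b$ guesses with probability at most $2^{-\alpha b}$.

Order guesses by time and then by edge. Fix an ordered list of $b$ pairs $(t,e)$ with distinct edges. Consider the following procedure, which reads labels only as it needs them. At each step $t$ it does three things.

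1. It computes the query from its current state.
2. It treats the listed pairs $(t,e)$ in order. If $v_e$ has already been read, it rejects. Otherwise it reads $v_e$, and rejects unless the query hits $e$. It accepts as soon as all $b$ pairs have passed.
3. It presumes that no unread edge is hit. Under that presumption it determines the hit and exposed edges, reads the exposed labels, forms the decoy answer, and updates the state.

If the list consists of the first $b$ guesses of the run, then the procedure accepts. Indeed, by induction it has the same state as the run after every completed step, and has read exactly the exposed labels.

Each test in step 2 involves a fresh Gaussian label and a query determined by labels read earlier. Its conditional probability of passing is at most

$$2\exp\Big(-\frac{J\theta^2}{32R^2}\Big)=2\exp(-2\alpha).$$

There are at most $(Tn\Delta)^b\le2^{\ell b}$ lists. Since $\alpha\ge2\ell$, the claim follows.

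Apply the claim with $b=1$ to the initial state. Apply it also with $b=B$ to all $T2^M$ choices of starting step and state. Every interval of the actual run is a prefix of one of these runs. The total failure probability is at most

$$2^{-\alpha}+T2^M2^{-\alpha B}\le2^{-\alpha}+2^{\ell-M}\le0.01 .\qquad∎$$

**Lemma 11.** *On the event of Lemma 10, no query opens a node in layer $\ell$.*

*Proof.* We first show the following statement.

> $(*)$ Let $1\le b\le B$ and $t\ge1$. If an interval $I$ contains at most $b$ guesses and opens at least $b$ distinct nodes of layer $t$, then it opens at least $2b$ distinct nodes of layer $t-1$.

Choose $b$ such nodes, and consider the first query in $I$ that opens one of them, say $j$. This query hits at least $\ell+1$ edges of $\mathrm{In}(j)$. Consider the first exposure in $I$ of any one of these edges. It is not due to a source query, since $t\ge1$, or to an earlier opening of $j$. So it is either a guess, or due to a link query that opened the tail of the edge.

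There are at most $b$ guesses. Hence at least $\ell b$ edges into the chosen nodes have tails opened in $I$. Lemma 6 now gives $(*)$.

Next, an interval that opens at least $B$ distinct nodes of layer $t$ has length at least $2^tB$. For $t=0$, this holds because each query opens at most one node. For $t\ge1$, statement $(*)$ gives $2B$ distinct opened nodes in layer $t-1$. Cut the interval just after the $B$-th of these is first opened. Each part opens at least $B$ distinct nodes of layer $t-1$, and induction applies to both parts.

Finally, suppose that some node of layer $\ell$ is opened. Let $h=\lceil\log_2B\rceil\le\ell$. The interval $[1,T]$ contains no guess, so we can apply $(*)$ to it with $b=1,2,\dots,2^{h-1}$. It therefore opens at least $B$ nodes of layer $\ell-h$. This gives $T\ge2^{\ell-h}B>2^{\ell-1}$, a contradiction. ∎

### B.6 Completing the proof

Let $S=8\sqrt n\Lambda$. Give the algorithm the features $a_i/2$ and the losses $z\mapsto f_i(2Sz)/(12S)$. The objective becomes $W\mapsto F(SW)/(12S)$. If the labels are regular and the bounds in Lemma 7(3) hold, this instance satisfies Assumption 1, with minimizer $W^\star/S$ padded by zero columns. The rescaling is deterministic, so we may describe the run in the original scale.

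Condition on the random string and on regular labels satisfying Lemma 10. The decoy run then has fixed query points $z_1,\dots,z_T$ and a fixed output $\widehat W$. Now draw $W^\star$. By Lemma 7(4), all query points and the first $n$ columns of $\widehat W$ are blind, except with probability at most

$$4n(T+n)\exp(-2\ell)\le8\cdot4^\ell\exp(-2\ell)\le0.01 .$$

With overall probability at least $0.9$, therefore, the instance is valid and the conclusions of Lemmas 9 and 11 hold at every step. By induction on the steps, the true run coincides with the decoy run and also outputs $\widehat W$.

Since $\widehat W_j$ is blind, the projection of $W_j^\star$ onto its span has length at most $\tau\le\Lambda/32$. Hence $|\widehat W_j-W_j^\star|\ge\Lambda/32$ for every $j$. By Lemma 8, the error on the rescaled instance is at least

$$\frac1{12S}\cdot\frac{\kappa}{8(\ell+1)}\cdot\frac\Lambda{32}\ \ge\ \frac{c_1}{\ell^3\sqrt{nm}}, \tag{6}$$

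where $c_1>0$ is an absolute constant.

It remains to compare (6) with $\epsilon$. Recall that $\epsilon^2\le1/\nu$ and $\epsilon^2/r=1/\rho^2$.

- In Case I, $m\le n/r+2^{15}\ell$. Also $\nu\le2\rho$: this follows from the definition of $\nu$ if $\rho\le J$, and from $\nu\le2J$ otherwise. Thus $\epsilon^2nm\le4n^2/\nu^2+2^{15}\ell n/\nu$.
- In Case II, $m\le J/r+2^{15}\ell$. Also $\nu>2J$ forces $\rho>J$, so $\nu\le2\rho^2/J$. Thus $\epsilon^2nm\le2n/\nu+2^{15}\ell n/\nu$.

In both cases (3) gives $\epsilon^2\ell^6nm\le2^{67}c$. For sufficiently small $c$, the error in (6) exceeds $2\epsilon$.

By averaging, there is a fixed valid instance on which the error exceeds $2\epsilon$ with probability at least $0.9$ over the random string. The expected error on this instance exceeds $\epsilon$, contradicting the assumed accuracy. ∎
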